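\documentclass{article}
\usepackage{bm,amsfonts,amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\normf}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\Efr}{\mathcal E_{\operatorname{fr}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Cost of Implicit Differentiation\\ in Strongly Convex Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiating through an optimisation problem requires dividing a budget of gradient and Hessian--vector calls between the problem itself and one or more linear systems in its Hessian. Upper bounds are available for many schemes, but they leave open how much work these tasks can share. We determine the optimal convergence exponent over all adaptive randomised algorithms. In units of one accelerated solve, a hypergradient costs exactly two at leading order, even for a single hyperparameter, and a $q\times p$ Jacobian costs $1+\min\{p,q\}$. A general family of implicit derivatives costs $1+r/2$, where $r$ is the non-commutative rank of the matrices that describe the family. An optimal allocation solves each linear system fully, halfway, or not at all. The lower bounds rest on a volume inequality: on a random Hessian, one call shrinks the joint error volume of all the systems by at most the Chebyshev factor, up to a vanishing correction.
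\end{abstract}

\section{Introduction}
\label{sec:intro}

Many quantities in machine learning are derivatives of the solution of an optimisation problem. Examples include hypergradients \citep{pedregosa,franceschi}, meta-gradients \citep{rajeswaran}, Jacobians of optimisation layers \citep{amos}, and influence functions \citep{koh}. In large models the Hessian cannot be stored, so these quantities are computed from gradients and Hessian--vector products. One budget of such calls must pay both for locating the solution and for differentiating it.

Existing theory mostly fixes a scheme, such as unrolling or approximate implicit differentiation, and bounds its error \citep{grazzi,scieur,mehmood}. Such bounds do not say whether a different scheme could be cheaper, and there are reasons to suspect that one could. All stages involve the same Hessian, and curvature learnt in one stage can be reused in the next \citep{ramzi}. Moreover, errors can cancel, so that some derivatives are more accurate than the iterates from which they are computed \citep{ablin,ye}. Our aim is to find the best that any scheme can do.

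Concretely, let $\bm y^*(\bm x)\in\R^d$ minimise $g(\bm x,\cdot)$, where $\bm x\in\R^p$ and $\bm I\preceq\nabla^2_{\bm y\bm y}g\preceq\kappa\bm I$. For outer objectives $\Phi_i(\bm x)=f_i(\bm x,\bm y^*(\bm x))$, $1\le i\le q$, the implicit function theorem gives
\begin{align}
\label{eq:ift}
\partial_{x_j}\Phi_i=\partial_{x_j}f_i-(\nabla_{\bm y}f_i)^\top(\nabla^2_{\bm y\bm y}g)^{-1}\,\partial_{x_j}\nabla_{\bm y}g,
\end{align}
with the right-hand side evaluated at $(\bm x,\bm y^*(\bm x))$. At leading order, an accelerated method solves either the inner problem or one linear system to accuracy $\varepsilon$ in
\begin{align*}
T_\varepsilon:=\frac{\ln(1/\varepsilon)}{\ln(1/\rho)}\quad\text{calls},\qquad\text{where }\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{align*}
We call this amount of work \emph{one solve}, and ask:
\begin{center}
\emph{How many solves does a given family of implicit derivatives cost,\\ and how should a fixed budget be divided between them?}
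\end{center}

\subsection{Our contributions and technical challenges}

\textbf{The optimal exponent for every family of derivatives.}
We describe the requested outputs by a tuple $\mathcal S$ of symmetric matrices, whose size does not depend on $d$. Let $r$ be its non-commutative rank. Theorem~\ref{thm:main} shows that the minimax error after $B$ calls is
\begin{align*}
\mathcal E(B)=\rho^{\,B/(1+r/2)+O(\ln B)} .
\end{align*}
The outputs therefore cost $1+r/2$ solves, or $r/2$ solves once the inner solution is given. The lower bound covers all adaptive randomised algorithms, with no linear-span assumption and no limit on memory or arithmetic.

In particular, a hypergradient costs two solves and a Jacobian costs $1+\min\{p,q\}$ (Corollary~\ref{cor:bilevel}). Hence solving the inner problem and then running the cheaper of forward and reverse mode is optimal, including the leading constant. Interleaving the stages, recycling Krylov spaces, or reusing quasi-Newton matrices cannot lower this constant in the worst case. For a prescribed set of influence scores, the cost is the fractional vertex cover number of the graph of requested pairs (Proposition~\ref{prop:graph}).

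\textbf{A volume inequality for adaptive queries.}
A query may mix the residuals of several systems, so calls cannot be charged to individual systems. We track instead the volume spanned by all the errors, and show that each call multiplies it by at least $\rho-o(1)$ (Proposition~\ref{prop:volume}). This gives a sharp direct-sum theorem for linear systems (Theorem~\ref{thm:systems}). A second difficulty is that a few scalar outputs may be accurate although no system has been solved accurately. We use the non-commutative rank to show that a large error volume keeps some output sensitive to the unexplored part of the Hessian.

\subsection{Related work}

\textbf{Hypergradient computation.}
Pedregosa \citep{pedregosa} and Grazzi et al.\ \citep{grazzi} bound the error of approximate implicit differentiation in terms of the errors of its two stages. Our upper bound for one hypergradient is this standard scheme with accelerated solvers. Scieur et al.\ \citep{scieur} prove a Chebyshev lower bound, counted in iterations, for Jacobians obtained by unrolling a first-order method on a quadratic. Mehmood et al.\ \citep{mehmood} analyse the transient error of unrolling. These results concern particular classes of estimators. Lower bounds for bilevel optimisation \citep{ji,pan} concern the different task of optimising $\Phi$, and do not identify the cost of one derivative.

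\textbf{Matrix--vector lower bounds.}
For one linear system, the optimality of Krylov methods among deterministic algorithms is classical \citep{nemirovsky}. Tools for randomised algorithms were developed in \citep{simchowitz,braverman,chewi}. The closest work to our lower bound is by Simchowitz, El Alaoui and Recht \citep{ser}, who show that the cost of finding leading eigenvectors grows linearly with their number. We take from that line of work the conditional invariance of a random matrix under adaptive queries, and the use of a determinant as a potential. Their determinant measures the overlap with a planted subspace and gives the order of the query complexity. Ours measures the remaining error and gives the exact exponent.

\textbf{Bilinear forms and non-commutative rank.}
That the error of a corrected bilinear form is a product of two solution errors is classical in numerical analysis \citep{pierce,golub}. We use the min--max description of non-commutative rank from \citep{fortin,iqs17}. Its link with determinant inequalities underlies operator scaling \citep{gurvits,garg}, and a related link with half-integral optimisation appears in \citep{oki}. To our knowledge, it has not previously been connected to the oracle cost of differentiation.

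\subsection{Notation and organisation of the paper}
We write $\norm{\cdot}$ for Euclidean and operator norms, $\normf{\cdot}$ for the Frobenius norm, and $\bm e_j$ for coordinate vectors. Section~\ref{sec:setting} defines the model and Section~\ref{sec:results} states the results. Appendix~\ref{app:notation} introduces the hard instances, Appendix~\ref{app:sketch} outlines the main argument, and Appendix~\ref{app:proofs} contains the proofs.

\section{Problem settings}
\label{sec:setting}

\textbf{Instances and patterns.}
Fix $\kappa>1$ and $\Lambda\ge1$. Derivatives are taken at one value of $\bm x$, which we drop from the notation. An \emph{instance} consists of a twice differentiable $g:\R^d\to\R$, a map $\bm A:\R^d\to\R^{d\times m}$, and functions $\psi_1,\dots,\psi_N:\R^d\to\R$. We assume that
\begin{align*}
\bm I\preceq\nabla^2g\preceq\kappa\bm I,\qquad \norm{\bm y^*}\le1\ \text{ for }\bm y^*:=\arg\min g,\qquad\norm{\bm A(\bm y)}\le\Lambda,
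\end{align*}
and that $\nabla^2g$, $\bm A$ and each $\psi_i$ are $\Lambda$-Lipschitz. A \emph{pattern} is a tuple $\mathcal S=(\bm S_1,\dots,\bm S_N)$ of real symmetric $m\times m$ matrices, not all zero. The target is $\bm\Theta(\bm y^*)\in\R^N$, where
\begin{align*}
\Theta_i(\bm y):=\psi_i(\bm y)-\tr\!\big(\bm S_i\,\bm A(\bm y)^\top\nabla^2g(\bm y)^{-1}\bm A(\bm y)\big).
\end{align*}
In (\ref{eq:ift}), the columns of $\bm A$ are the $q+p$ vectors $\nabla_{\bm y}f_i$ and $\partial_{x_j}\nabla_{\bm y}g$, and each matrix in $\mathcal S$ selects one pair of columns.

An instance is \emph{frozen} if $g(\bm y)=\frac12\bm y^\top\bm H\bm y$, the map $\bm A$ is constant, and every $\psi_i$ is zero. This models a computation at an already trained model. For example, if the columns $\bm a_j$ are per-example gradients, the numbers $\bm a_j^\top\bm H^{-1}\bm a_l$ are influence scores.

\textbf{Algorithms and evaluation metrics.}
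A \emph{call} returns either $(g(\bm y),\nabla g(\bm y))$ or $\nabla^2g(\bm y)\bm v$, for arguments chosen by the algorithm. Algorithms may be adaptive and randomised, and have free access to $\bm A$ and the $\psi_i$. Let $\mathcal E(B)$ be the infimum of all $\varepsilon$ for which, in every dimension $d$, some algorithm with at most $B$ calls returns $\widehat{\bm\Theta}$ with
\begin{align*}
\mathbb P\big(\|\widehat{\bm\Theta}-\bm\Theta(\bm y^*)\|_\infty\le\varepsilon\big)\ge\tfrac12\quad\text{on every instance.}
\end{align*}
Define $\Efr(B)$ in the same way over frozen instances.

\textbf{Non-commutative rank.}
The non-commutative rank of $\mathcal S$ is
\begin{align}
\label{eq:ncrank}
r:=\min\big\{2m-\dim\mathcal U-\dim\mathcal V:\ \bm u^\top\bm S_i\bm v=0\text{ for all }i,\ \bm u\in\mathcal U,\ \bm v\in\mathcal V\big\},
\end{align}
where $\mathcal U,\mathcal V$ range over subspaces of $\R^m$. Note that $1\le r\le m$. We use the following published characterisation.

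\begin{lemma}[\citep{fortin,iqs17}]
\label{lem:blowup}
The number $r$ is the maximum of $\frac1n\rank\big(\sum_i\bm S_i\otimes\bm Y_i\big)$ over all $n\ge1$ and all $\bm Y_1,\dots,\bm Y_N\in\R^{n\times n}$, and this maximum is attained.
\end{lemma}

Since the $\bm S_i$ are symmetric, (\ref{eq:ncrank}) can be read as an allocation of effort to directions.

\begin{lemma}
\label{lem:cover}
There are an orthonormal basis $\bm u_1,\dots,\bm u_m$ of $\R^m$ and weights $\omega_j\in\{0,\frac12,1\}$ such that $\sum_j\omega_j=r/2$, and $\omega_j+\omega_l\ge1$ whenever $\bm u_j^\top\bm S_i\bm u_l\ne0$ for some $i$.
\end{lemma}

\section{The optimal error exponent}
\label{sec:results}

We first record the classical estimate \citep{pierce,golub} that makes half-solved systems useful.

\begin{lemma}
\label{lem:product}
Let $\bm I\preceq\bm H\preceq\kappa\bm I$, let $\bm a_1,\dots,\bm a_m\in\R^d$, and let $k_1,\dots,k_m\ge0$ be integers. With $k_j$ products by $\bm H$, Chebyshev iteration gives $\bm z_j$ and $\bm H\bm z_j$ such that $\norm{\bm z_j-\bm H^{-1}\bm a_j}\le2\rho^{k_j}\norm{\bm H^{-1}\bm a_j}$. Moreover, $\widehat M_{jl}:=\bm a_j^\top\bm z_l+\bm z_j^\top\bm a_l-\bm z_j^\top\bm H\bm z_l$ satisfies
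\begin{align*}
\big|\widehat M_{jl}-\bm a_j^\top\bm H^{-1}\bm a_l\big|\le4\rho^{k_j+k_l}\norm{\bm a_j}\norm{\bm a_l}.
\end{align*}
\end{lemma}

\subsection{Warm-up with several linear systems}

Suppose first that all $m$ solution vectors are required. By Lemma~\ref{lem:product}, an equal split of $B$ products gives relative error at most $2\rho^{\lfloor B/m\rfloor}$. No algorithm has a better exponent.

\begin{theorem}[Direct sum for linear systems]
\label{thm:systems}
There is $C>0$, depending only on $\kappa$, with the following property. Let $m\ge1$, $B\ge0$, $d\ge C(B+m)^5$ and $\bm A=(\bm e_1,\dots,\bm e_m)$. For every algorithm that makes $B$ products by $\bm H$ and returns $\widehat{\bm X}$, there is $\bm H$ with $\bm I\preceq\bm H\preceq\kappa\bm I$ such that, with probability at least $0.9$,
\begin{align*}
\normf{\widehat{\bm X}-\bm H^{-1}\bm A}\ge\tfrac12\,\rho^{\,B/m+1}\,\normf{\bm H^{-1}\bm A}.
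\end{align*}
\end{theorem}

\begin{remark}[Many hyperparameters]
\label{rem:many}
Take $\bm x=(\bm x',\bm x'')\in\R^{2d}$, with $g=\frac12\bm y^\top\bm H\bm y-y_{q+1}-\bm y^\top\bm x'$ and $f_i=y_i+\mathbf 1\{i=1\}\,\bm y^\top\bm x''$. The non-zero blocks of the Jacobian at $\bm x=\bm0$ are $\bm H^{-1}\bm e_1,\dots,\bm H^{-1}\bm e_{q+1}$. In high dimension, relative Frobenius error $\varepsilon$ therefore requires at least $(q+1)(T_{2\varepsilon}-1)$ calls. This holds for every $\kappa>1$, $q\ge1$ and $\varepsilon<1/2$.
\end{remark}

\subsection{General patterns}

When only finitely many scalars are required, Lemma~\ref{lem:product} allows savings. Our main result determines their extent.

\begin{theorem}[General patterns]
\label{thm:main}
Let $\mathcal S$ have non-commutative rank $r$. There are $c,C,B_0>0$, depending only on $\kappa$, $\Lambda$ and $\mathcal S$, such that for all $B\ge B_0$,
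\begin{align}
cB^{-18}\rho^{2B/r}&\le\Efr(B)\le C\rho^{2B/r},\label{eq:frozen}\\
cB^{-18}\rho^{2B/(r+2)}&\le\mathcal E(B)\le CB\rho^{2B/(r+2)}.\label{eq:general}
\end{align}
The upper bounds are attained by deterministic algorithms. The lower bounds hold already for quadratic $g$, constant $\bm A$, linear $\psi_i$, and $d=O(B^5)$.
\end{theorem}

The algorithm behind (\ref{eq:general}) spends about $k=2B/(r+2)$ gradient calls on the inner problem. At the resulting point, it spends about $\omega_jk$ Hessian--vector calls on the system with right-hand side $\bm A\bm u_j$, where $\bm u_j$ and $\omega_j$ come from Lemma~\ref{lem:cover}. We have not optimised the powers of $B$, which affect the call counts only at lower order.

\begin{corollary}[Optimal call counts]
\label{cor:counts}
As $\varepsilon\to0$, the least $B$ with $\mathcal E(B)\le\varepsilon$ equals
\begin{align*}
\Big(1+\frac r2\Big)T_\varepsilon+O\big(\ln\ln(1/\varepsilon)\big).
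\end{align*}
The same holds for $\Efr$, with $r/2$ in place of $1+r/2$.
\end{corollary}

\subsection{Hypergradients, Jacobians and influence scores}

Often each output involves a single pair of columns. Such a request is a graph on $\{1,\dots,m\}$, with loops allowed, in which the edge $\{j,l\}$ stands for the matrix $\frac12(\bm e_j\bm e_l^\top+\bm e_l\bm e_j^\top)$.

\begin{proposition}
\label{prop:graph}
For the pattern of a graph, $r/2$ is the fractional vertex cover number:
\begin{align*}
\frac r2=\min\Big\{\sum_j\omega_j:\ \omega_j\ge0,\ \ \omega_j+\omega_l\ge1\text{ for every edge }\{j,l\}\Big\}.
\end{align*}
\end{proposition}

At a trained model, the influence of $p$ training points on $q$ test points thus costs $\min\{p,q\}$ solves. The $m$ self-influence scores $\bm a_j^\top\bm H^{-1}\bm a_j$ cost $m/2$ solves, as does the entire matrix $\bm A^\top\bm H^{-1}\bm A$. Its trace alone is no cheaper, since the pattern $(\bm I)$ has $r=m$.

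\begin{corollary}[Bilevel problems]
\label{cor:bilevel}
Consider bilevel problems whose data satisfy the bounds of Section~\ref{sec:setting} at the point of differentiation. Up to $O(\ln\ln(1/\varepsilon))$, the optimal numbers of calls for accuracy $\varepsilon$ are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Target & Calls\\
\hline
Hypergradient of one outer objective, for any $p\ge1$ & $2\,T_\varepsilon$\\
Jacobian of $q$ outer objectives in $p$ hyperparameters & $(1+\min\{p,q\})\,T_\varepsilon$\\
Hessian of the value function $\bm x\mapsto\min_{\bm y}g(\bm x,\bm y)$ & $(1+p/2)\,T_\varepsilon$\\
\hline
\end{tabular}
\end{center}
The lower bounds persist if calls may be made at any $\bm x$, and if the $f_i$ and $\nabla_{\bm x}g$ are known completely.
\end{corollary}

\begin{remark}[Ordinary rank does not suffice]
The space of skew-symmetric $3\times3$ matrices has maximal rank $2$ and non-commutative rank $3$; see, for instance, \citep{garg}. Consider the three frozen outputs $\bm a_i^\top\bm H^{-1}\bm a_{3+j}-\bm a_j^\top\bm H^{-1}\bm a_{3+i}$, for $1\le i<j\le3$. Their pattern spans the tensor product of this space with an invertible skew-symmetric $2\times2$ matrix. Every non-zero linear combination of the outputs therefore costs two solves, while the three together cost three.
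\end{remark}

\subsection{Computing the optimal allocation}

The allocation depends only on $\mathcal S$, so it can be fixed before any call is made. For a graph, the proof of Proposition~\ref{prop:graph} obtains it from one bipartite matching problem. For a general rational pattern, optimal subspaces in (\ref{eq:ncrank}) can be found in deterministic polynomial time \citep{iqs18}.

All Hessian--vector products in our algorithm are taken at one point $\widehat{\bm y}$. In exact arithmetic, each can be replaced by $(\nabla g(\widehat{\bm y}+h\bm v)-\nabla g(\widehat{\bm y}))/h$, whose error is at most $\Lambda h\norm{\bm v}^2/2$ and vanishes as $h\to0$. The counts in Corollary~\ref{cor:counts} are therefore also optimal when only gradients are available.

\section{Conclusion}

We have determined the leading-order oracle cost of implicit differentiation for strongly convex inner problems with Lipschitz Hessians. The inner problem costs one solve, and the linear systems together cost half the non-commutative rank of the request. In the worst case, sharing a Hessian offers no saving beyond choosing good right-hand sides and exploiting products of errors.

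Our bounds for scalar outputs differ by a polynomial factor in $B$, so they are sharp only at high accuracy. Theorem~\ref{thm:systems} and Remark~\ref{rem:many} do not have this restriction. The lower bounds use black-box access in a dimension larger than the budget. They do not preclude gains from low effective dimension, or from warm starts along a sequence of nearby hyperparameters. Finding the exact cost in those regimes remains open.

\appendix

\section{Additional notation}
\label{app:notation}

Let $\bm W_n$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centred Gaussians, with variance $2/n$ on the diagonal and $1/n$ above it. Its law is invariant under orthogonal conjugation. We use three standard facts.
\begin{enumerate}
\item[(F1)] For $u>0$, $\mathbb P(\norm{\bm W_n}>2+u)\le2e^{-nu^2/4}$ \citep{davidson}.
\item[(F2)] The Kolmogorov distance between the expected spectral distribution of $\bm W_n$ and the semicircle law on $[-2,2]$ is $O(n^{-1/4})$ \citep{bai}.
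\item[(F3)] An $L$-Lipschitz function of independent standard Gaussians differs from its mean by more than $u$ with probability at most $2e^{-u^2/(2L^2)}$.
\end{enumerate}

All lower bounds use the random Hessian
\begin{align}
\label{eq:H}
\bm H:=\bar\lambda\bm I+\sigma\bm W_d,\qquad\bar\lambda:=\frac{\kappa+1}2,\quad\sigma:=(1-\eta)\sigma_0,\quad\sigma_0:=\frac{\kappa-1}4,\quad\eta:=d^{-1/4}.
\end{align}
If the spectrum of $\bm H$ leaves $[1,\kappa]$, we let the algorithm continue arbitrarily within its budget.

Let $\mu_j$ be the mean of $\lambda^{-j}$ under the semicircle law on $[1,\kappa]$. The Stieltjes transform of this law gives $\mu_1=\big(\bar\lambda-(\bar\lambda^2-4\sigma_0^2)^{1/2}\big)/(2\sigma_0^2)$ and $\mu_2=-\partial\mu_1/\partial\bar\lambda$. Since $\bar\lambda^2-4\sigma_0^2=\kappa$,
\begin{align}
\label{eq:moments}
\mu_1=\frac4{(\sqrt\kappa+1)^2},\qquad\mu_2=\frac{\mu_1}{\sqrt\kappa},\qquad1-\frac{\mu_1^2}{\mu_2}=\rho^2 .
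\end{align}

For $g(\bm y)=\frac12\bm y^\top\bm H\bm y-\bm b^\top\bm y$ with known $\bm b$, any call can be answered from one product by $\bm H$. By Gram--Schmidt, we may assume that the multiplied vectors $\bm v_1,\bm v_2,\dots$ are orthonormal, replacing any redundant query by a new direction. Let $\mathcal F_s$ be generated by the algorithm's random seed and the first $s$ products, so that $\bm v_{s+1}$ is $\mathcal F_s$-measurable.

Let the columns of $\bm V_s$ form an orthonormal basis of $\{\bm v_1,\dots,\bm v_s\}^\perp$, chosen measurably from $\bm v_1,\dots,\bm v_s$. With $\bm A=(\bm e_1,\dots,\bm e_m)$, put
\begin{align*}
\bm P_s:=\bm V_s\bm V_s^\top,\qquad\bm Z_s:=\bm V_s^\top\bm H\bm V_s,\qquad\bm X:=\bm H^{-1}\bm A,\qquad\bm E_s:=\bm P_s\bm X.
\end{align*}
Thus $\bm Z_s$ is the unexplored block of the Hessian, and $\bm E_s$ is the part of the solutions outside the queried subspace.

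\section{Proof sketch of Theorem~\ref{thm:main}}
\label{app:sketch}

The upper bounds combine Lemmas~\ref{lem:cover} and~\ref{lem:product} with the local convergence of the heavy-ball method. The lower bounds have three ingredients.

\paragraph{Volume.} The columns of $\bm E_s$ are images under $\bm Z_s^{-1}$ of vectors in a known subspace of small dimension. On that subspace, the quadratic forms of $\bm Z_s^{-1}$ and $\bm Z_s^{-2}$ are close to those of $\mu_1\bm I$ and $\mu_2\bm I$. By (\ref{eq:moments}), the sine of the angle between the next query and the column space of $\bm E_s$ is at least $\rho-o(1)$. The error volume is multiplied by exactly this sine.

\paragraph{Sensitivity.} The gradient of the $i$th output with respect to the unexplored block has norm $\norm{\bm E_B\bm S_i\bm E_B^\top}$. By Lemma~\ref{lem:blowup}, one of these norms is at least a constant times $\det(\bm E_B^\top\bm E_B)^{1/r}$.

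\paragraph{Anti-concentration.} Each output is a rational function of degree at most two in each unexplored Gaussian entry. It is therefore unlikely to be close to the algorithm's answer while its derivative is large. This proves the frozen case. The inner problem is then encoded by two further columns, which raise the rank by two.

\section{Missing proofs from Sections~\ref{sec:setting} and~\ref{sec:results}}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:cover}}
Let $(\mathcal U,\mathcal V)$ attain (\ref{eq:ncrank}). By symmetry, each form $\bm S_i$ also vanishes on $\mathcal V\times\mathcal U$, and hence on $(\mathcal U\cap\mathcal V)\times(\mathcal U+\mathcal V)$. This last pair has the same total dimension, so we may assume $\mathcal U\subseteq\mathcal V$.

Choose orthonormal bases of $\mathcal U$, $\mathcal V\cap\mathcal U^\perp$ and $\mathcal V^\perp$, and give their vectors the weights $0$, $\frac12$ and $1$, respectively. The total weight is $m-\frac12(\dim\mathcal U+\dim\mathcal V)=r/2$. If $\omega_j+\omega_l<1$, then one of $\bm u_j,\bm u_l$ lies in $\mathcal U$ and the other in $\mathcal V$, so $\bm u_j^\top\bm S_i\bm u_l=0$. \hfill$\blacksquare$

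\subsection{Proof of Lemma~\ref{lem:product}}
The shifted and normalised Chebyshev polynomial $p_k$ has degree $k$, with $p_k(0)=1$ and $|p_k|\le2\rho^k$ on $[1,\kappa]$. Set $\bm z_j:=\bm H^{-1}(\bm I-p_{k_j}(\bm H))\bm a_j$. Both $\bm z_j$ and $\bm H\bm z_j$ are known linear combinations of $\bm a_j,\bm H\bm a_j,\dots,\bm H^{k_j}\bm a_j$. The error is
\begin{align*}
\bm\delta_j:=\bm H^{-1}\bm a_j-\bm z_j=p_{k_j}(\bm H)\bm H^{-1}\bm a_j .
\end{align*}
This gives the first claim, and also $\norm{\bm H^{1/2}\bm\delta_j}\le2\rho^{k_j}\norm{\bm a_j}$. Expanding shows that $\bm a_j^\top\bm H^{-1}\bm a_l-\widehat M_{jl}=\bm\delta_j^\top\bm H\bm\delta_l$, and Cauchy--Schwarz gives the second claim. \hfill$\blacksquare$

\subsection{The volume inequality}

\begin{proposition}
\label{prop:volume}
There is $C_\kappa>0$, depending only on $\kappa$, with the following property. Let $m,t\ge1$, $K:=m+t$ and $d\ge C_\kappa K^5$. For any algorithm that makes $t$ products by the matrix (\ref{eq:H}), with probability at least $0.9$,
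\begin{align}
\label{eq:volume}
\bm I\preceq\bm H\preceq\kappa\bm I\qquad\text{and}\qquad\det(\bm E_t^\top\bm E_t)\ge\tfrac12\,\rho^{2t}\,\norm{\bm X}^{2m}.
\end{align}
\end{proposition}

\noindent\emph{Proof.} The constants $C_1,C_2$ below depend only on $\kappa$. We choose $C_\kappa$ last, using $K\eta\le C_\kappa^{-1/4}$.

\medskip\noindent\textbf{Step 1: The law of the unexplored block.}
As in \citep{ser}, conditionally on $\mathcal F_s$,
\begin{align}
\label{eq:conditional}
\bm Z_s\ \text{ has the law of }\ \bar\lambda\bm I+\sigma\sqrt{1-s/d}\;\bm W_{d-s}.
\end{align}
This holds for $s=0$. Suppose that it holds for $s$. The orthonormal basis $(\bm v_{s+1},\bm V_{s+1})$ of the range of $\bm P_s$ is $\mathcal F_s$-measurable, so the unexplored block has the same conditional law in this basis. The components of $\bm H\bm v_{s+1}$ along $\bm v_1,\dots,\bm v_s$ are already known, by the symmetry of $\bm H$. The new product therefore reveals only the first row and column of the block. The remaining entries are independent of these, which proves (\ref{eq:conditional}) for $s+1$.

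\medskip\noindent\textbf{Step 2: Isotropy on the known subspace.}
For $0\le s<t$, define
\begin{align*}
\mathcal N_s:=\bm V_s^\top\operatorname{span}\{\bm e_1,\dots,\bm e_m,\ \bm H\bm v_1,\dots,\bm H\bm v_s,\ \bm v_{s+1}\}\subseteq\R^{d-s}.
\end{align*}
This subspace is $\mathcal F_s$-measurable and has dimension at most $K$. For $j\in\{1,2\}$, let $\varphi_j(\lambda):=\min\{\kappa,\max\{1,\lambda\}\}^{-j}$. This function is monotone, $2$-Lipschitz, and takes values in $[0,1]$.

By orthogonal invariance, $\mathbb E[\varphi_j(\bm Z_s)\mid\mathcal F_s]$ is a multiple of the identity. The scale factor in (\ref{eq:conditional}) lies in $[(1-2\eta)\sigma_0,\sigma_0]$, and $d-s\ge d/2$. By (F2), this multiple is $\mu_j+O(\eta)$, with a constant depending only on $\kappa$.

For symmetric $\bm Z,\bm Z'$ with orthonormal eigenpairs $(\lambda_a,\bm w_a)$ and $(\lambda_b',\bm w_b')$,
\begin{align*}
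\normf{\varphi_j(\bm Z)-\varphi_j(\bm Z')}^2=\sum_{a,b}\big(\varphi_j(\lambda_a)-\varphi_j(\lambda'_b)\big)^2(\bm w_a^\top\bm w_b')^2\le4\normf{\bm Z-\bm Z'}^2 .
\end{align*}
Hence, in an $\mathcal F_s$-measurable orthonormal basis of $\mathcal N_s$, each entry of $\varphi_j(\bm Z_s)$ is a $\sigma_0\sqrt{8/d}$-Lipschitz function of standard Gaussians. By (F3) and a union bound over $j$, $s$ and the entries, all these entries are within $\eta/K$ of their conditional means, except with probability
\begin{align*}
4K^3\exp\Big(-\frac{\sqrt d}{16\sigma_0^2K^2}\Big)\le4K^3\exp\Big(-\frac{\sqrt{C_\kappa K}}{16\sigma_0^2}\Big)\le0.05 .
\end{align*}
By (F1), $\norm{\bm W_d}\le2+\eta$ except with probability $2e^{-\sqrt d/4}\le0.05$. Since $(1-\eta)(2+\eta)\le2$, this implies $\bm I\preceq\bm H\preceq\kappa\bm I$, and so $\varphi_j(\bm Z_s)=\bm Z_s^{-j}$.

We work from now on under both events. They give
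\begin{align}
\label{eq:isotropy}
\big|\bm w^\top\bm Z_s^{-j}\bm w'-\mu_j\bm w^\top\bm w'\big|\le C_1\eta\norm{\bm w}\norm{\bm w'}\qquad\text{for all }\bm w,\bm w'\in\mathcal N_s,\ j\in\{1,2\},\ s<t.
\end{align}

\medskip\noindent\textbf{Step 3: The angle between a query and the errors.}
Multiplying $\bm H\bm X=\bm A$ by $\bm V_s^\top$ gives
\begin{align*}
\bm Z_s\bm V_s^\top\bm X=\bm V_s^\top\bm A-\bm V_s^\top\bm H(\bm I-\bm P_s)\bm X .
\end{align*}
The columns of $(\bm I-\bm P_s)\bm X$ lie in the span of $\bm v_1,\dots,\bm v_s$, so every column on the right lies in $\mathcal N_s$. Consequently, each non-zero $\bm z$ in the column space of $\bm E_s$ has the form $\bm V_s\bm Z_s^{-1}\bm w$ with $\bm w\in\mathcal N_s$. The vector $\bm w$ may depend on $\bm Z_s$, which is harmless because (\ref{eq:isotropy}) is uniform over $\mathcal N_s$.

Since $\bm V_s^\top\bm v_{s+1}$ is a unit vector in $\mathcal N_s$, (\ref{eq:isotropy}) and (\ref{eq:moments}) yield
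\begin{align}
\label{eq:angle}
1-\frac{(\bm v_{s+1}^\top\bm z)^2}{\norm{\bm z}^2}\ge1-\frac{(\mu_1+C_1\eta)^2}{\mu_2-C_1\eta}\ge(1-C_2\eta)\rho^2 .
\end{align}

\medskip\noindent\textbf{Step 4: The determinant recursion.}
Put $\bm G_s:=\bm E_s^\top\bm E_s$. We have $\bm G_{s+1}=\bm G_s-\bm E_s^\top\bm v_{s+1}\bm v_{s+1}^\top\bm E_s$. If $\bm G_s$ is invertible, the matrix determinant lemma gives
\begin{align*}
\det\bm G_{s+1}=\big(1-\bm v_{s+1}^\top\bm E_s\bm G_s^{-1}\bm E_s^\top\bm v_{s+1}\big)\det\bm G_s\ge(1-C_2\eta)\rho^2\det\bm G_s .
\end{align*}
Here we used (\ref{eq:angle}) and the fact that $\bm E_s\bm G_s^{-1}\bm E_s^\top$ is the orthogonal projector onto the column space of $\bm E_s$.

By (\ref{eq:isotropy}) with $s=0$, every eigenvalue of $\bm G_0=\bm A^\top\bm H^{-2}\bm A$ is within $C_1\eta$ of $\mu_2$. After enlarging $C_2$, this gives $\det\bm G_0\ge(1-C_2\eta)^m\norm{\bm X}^{2m}>0$. By induction,
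\begin{align*}
\det\bm G_t\ge(1-C_2\eta)^K\rho^{2t}\norm{\bm X}^{2m}.
\end{align*}
For large $C_\kappa$ we have $C_2K\eta\le\frac12$, and (\ref{eq:volume}) follows. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:systems}}
Run the algorithm on (\ref{eq:H}), and append $m$ queries so that the queried subspace contains the columns of $\widehat{\bm X}$. With $t=B+m$, we then have $\bm P_t(\bm X-\widehat{\bm X})=\bm E_t$. On the event (\ref{eq:volume}), the arithmetic--geometric mean inequality gives
\begin{align*}
\normf{\widehat{\bm X}-\bm X}^2\ge\normf{\bm E_t}^2\ge m\det(\bm E_t^\top\bm E_t)^{1/m}\ge\tfrac m2\rho^{2t/m}\norm{\bm X}^2\ge\tfrac12\rho^{2t/m}\normf{\bm X}^2 .
\end{align*}
With $C=32C_\kappa$, this event has probability at least $0.9$ over $\bm H$ and the seed. Since it includes the spectral bounds, averaging gives a fixed admissible $\bm H$ for which the inequality holds with probability at least $0.9$. \hfill$\blacksquare$

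\subsection{Proof of Theorem~\ref{thm:main}}
Throughout, constants depend only on $\kappa$, $\Lambda$ and $\mathcal S$.

\medskip\noindent\textbf{Step 1: The frozen upper bound.}
Take $\bm u_j,\omega_j$ from Lemma~\ref{lem:cover}. For an integer $k\ge0$, apply Lemma~\ref{lem:product} with $\bm a_j=\bm A\bm u_j$ and $k_j=\lceil\omega_jk\rceil$. This uses at most $kr/2+m$ calls. In the expansion
\begin{align*}
\tr(\bm S_i\bm A^\top\bm H^{-1}\bm A)=\sum_{j,l}(\bm u_j^\top\bm S_i\bm u_l)\,\bm a_j^\top\bm H^{-1}\bm a_l ,
\end{align*}
every non-zero coefficient has $k_j+k_l\ge k$. Substituting $\widehat M_{jl}$ therefore incurs an error of at most $4\Lambda^2\rho^k\sum_{j,l}|\bm u_j^\top\bm S_i\bm u_l|$. The choice $k=\lfloor2(B-m)/r\rfloor$ proves the upper bound in (\ref{eq:frozen}).

\medskip\noindent\textbf{Step 2: The general upper bound.}
Starting from the origin, $k_0$ gradient steps of size $1/\kappa$ give $\bm y_0$ with $\norm{\bm y_0-\bm y^*}\le(1-1/\kappa)^{k_0}$. Set $\bm y_{-1}=\bm y_0$ and run the heavy-ball method \citep{polyak}:
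\begin{align*}
\bm y_{j+1}=\bm y_j-(1-\rho)^2\nabla g(\bm y_j)+\rho^2(\bm y_j-\bm y_{j-1}).
\end{align*}
Let $\bm\xi_j:=(\bm y_j-\bm y^*,\bm y_{j-1}-\bm y^*)$. As the Hessian is Lipschitz, $\bm\xi_{j+1}=\bm R\bm\xi_j+\bm\zeta_j$ with $\norm{\bm\zeta_j}\le\Lambda\norm{\bm\xi_j}^2$. Here $\bm R$ is orthogonally similar to a direct sum of blocks
\begin{align*}
\begin{pmatrix}1+\rho^2-(1-\rho)^2\lambda&-\rho^2\\1&0\end{pmatrix},
\end{align*}
one for each eigenvalue $\lambda\in[1,\kappa]$ of $\nabla^2g(\bm y^*)$. Each block has determinant $\rho^2$ and trace in $[-2\rho,2\rho]$, so both of its eigenvalues have modulus $\rho$. Its Frobenius norm is below $3$, so its Schur form gives $\norm{\bm R^j}\le C_0(j+1)\rho^j$ with $C_0:=3/\rho$.

We claim that $\norm{\bm\xi_k}\le2C_0(k+1)\rho^k\norm{\bm\xi_0}$ for all $k$. If this holds at all earlier indices, then $\bm\xi_k=\bm R^k\bm\xi_0+\sum_{j<k}\bm R^{k-1-j}\bm\zeta_j$ gives
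\begin{align*}
\norm{\bm\xi_k}\le C_0(k+1)\rho^k\norm{\bm\xi_0}\Big(1+\frac{4\Lambda C_0^2}{\rho}\norm{\bm\xi_0}\sum_{j\ge0}(j+1)^2\rho^j\Big).
\end{align*}
For a large enough constant $k_0$, the bracket is at most $2$, which proves the claim.

The maps $\bm A$ and $(\nabla^2g)^{-1}$ are bounded and $\Lambda$-Lipschitz, so each $\Theta_i$ is Lipschitz. Hence $\|\bm\Theta(\bm y_k)-\bm\Theta(\bm y^*)\|_\infty=O((k+1)\rho^k)$. Step 1, applied to $\nabla^2g(\bm y_k)$ and $\bm A(\bm y_k)$, estimates $\bm\Theta(\bm y_k)$ to within $O(\rho^k)$. The total number of calls is at most $k_0+m+k(r+2)/2$. Taking $k=\lfloor2(B-k_0-m)/(r+2)\rfloor$ proves the upper bound in (\ref{eq:general}).

\medskip\noindent\textbf{Step 3: From volume to sensitivity.}
We show that there is $c_0>0$ such that, for every $d$ and every $\bm E\in\R^{d\times m}$ with $\norm{\bm E}\le1$,
\begin{align}
\label{eq:capacity}
\max_i\norm{\bm E\bm S_i\bm E^\top}\ge c_0\det(\bm E^\top\bm E)^{1/r}.
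\end{align}
We may assume that $\bm D:=(\bm E^\top\bm E)^{1/2}$ is invertible. By the polar decomposition, $\norm{\bm E\bm S_i\bm E^\top}=\norm{\bm D\bm S_i\bm D}$. Use Lemma~\ref{lem:blowup} to fix $n$ and $\bm Y_i$ such that $\bm Q:=\sum_i\bm S_i\otimes\bm Y_i$ has rank $nr$. Set $\bm Q':=\sum_i(\bm D\bm S_i\bm D)\otimes\bm Y_i$, so that
\begin{align*}
\bm Q=(\bm D^{-1}\otimes\bm I)\,\bm Q'\,(\bm D^{-1}\otimes\bm I).
\end{align*}
Let $\pi(\cdot)$ denote the product of the $nr$ largest singular values. It is submultiplicative, being the operator norm of an exterior power. All singular values of $\bm D^{-1}$ are at least $1$, so $\pi(\bm D^{-1}\otimes\bm I)\le(\det\bm D)^{-n}$. Therefore
\begin{align*}
0<\pi(\bm Q)\le(\det\bm D)^{-2n}\norm{\bm Q'}^{nr}\le\det(\bm E^\top\bm E)^{-n}\Big(\max_i\norm{\bm D\bm S_i\bm D}\sum_i\norm{\bm Y_i}\Big)^{nr}.
\end{align*}
This is (\ref{eq:capacity}) with $c_0=\pi(\bm Q)^{1/(nr)}/\sum_i\norm{\bm Y_i}$.

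\medskip\noindent\textbf{Step 4: A large derivative in an unexplored entry.}
Let $d=\lceil C_\kappa(B+m)^5\rceil$. Run an algorithm with $B$ calls on the frozen instance given by (\ref{eq:H}) and $\bm A=(\bm e_1,\dots,\bm e_m)$. Let $\mathcal G$ be the event (\ref{eq:volume}) with $t=B$. On $\mathcal G$ we have $\norm{\bm X}\ge1/\kappa$, and (\ref{eq:capacity}) applied to $\bm E_B/\norm{\bm X}$ gives
\begin{align*}
\max_i\norm{\bm E_B\bm S_i\bm E_B^\top}\ge\frac{c_0}{2\kappa^2}\rho^{2B/r}.
\end{align*}
Conditionally on $\mathcal F_B$, the answer $\widehat{\bm\Theta}$ is fixed, and $\bm H$ is the sum of a fixed matrix and $\bm V_B\bm Z_B\bm V_B^\top$. Regard $\Theta_i=-\tr(\bm S_i\bm A^\top\bm H^{-1}\bm A)$ as a function of $\bm Z_B$. Its differential is
\begin{align*}
\mathrm d\Theta_i=\tr\big(\bm V_B^\top\bm X\bm S_i\bm X^\top\bm V_B\ \mathrm d\bm Z_B\big).
\end{align*}
The symmetric matrix multiplying $\mathrm d\bm Z_B$ has the same operator norm as $\bm E_B\bm S_i\bm E_B^\top$, and one of its entries has magnitude at least $1/d$ times this norm. Thus, on $\mathcal G$, there are an index $i$ and an entry $z$ of $\bm Z_B$, on or above the diagonal, such that
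\begin{align}
\label{eq:derivative}
|\partial_z\Theta_i|\ge\gamma:=\frac{c_0}{2\kappa^2d}\,\rho^{2B/r}.
\end{align}

\medskip\noindent\textbf{Step 5: The frozen lower bound.}
Fix $i$ and the position of $z$. Condition on $\mathcal F_B$ and on all other independent entries of $\bm Z_B$. By (\ref{eq:conditional}), $z$ is Gaussian with density at most $\sqrt d/\sigma$.

In the basis $(\bm v_1,\dots,\bm v_B,\bm V_B)$, the variable $z$ occupies at most two entries of $\bm H$. By Cramer's rule, $h(z):=\Theta_i$ is a ratio of polynomials of degree at most two. If $h$ is constant, (\ref{eq:derivative}) fails for this pair $(i,z)$. Otherwise $h$ takes each value at most twice, and a change of variables on its intervals of monotonicity gives
\begin{align*}
\gamma\operatorname{Leb}\big\{z:|h(z)-\widehat\Theta_i|\le\varepsilon,\ |h'(z)|\ge\gamma\big\}\le\int_{\{|h-\widehat\Theta_i|\le\varepsilon\}}|h'(z)|\,\mathrm dz\le4\varepsilon .
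\end{align*}
A union bound over the at most $Nd^2$ pairs $(i,z)$ yields
\begin{align*}
\mathbb P\big(\|\widehat{\bm\Theta}-\bm\Theta\|_\infty\le\varepsilon\big)\le\mathbb P(\mathcal G^c)+Nd^2\cdot\frac{\sqrt d}\sigma\cdot\frac{4\varepsilon}\gamma\le0.1+C_3\,d^{7/2}\rho^{-2B/r}\varepsilon .
\end{align*}
Since $d^{7/2}=O(B^{18})$, this is at most $0.2$ whenever $\varepsilon\le cB^{-18}\rho^{2B/r}$, for a small constant $c$. However, $\bm H$ is admissible with probability at least $0.9$. An algorithm that succeeded with probability $\frac12$ on every instance would succeed here with probability at least $0.45$. This proves the lower bound in (\ref{eq:frozen}).

\medskip\noindent\textbf{Step 6: The general lower bound.}
Consider the instances
\begin{align}
\label{eq:hard}
g(\bm y)=\tfrac12\bm y^\top\bm H\bm y-y_{m+1},\qquad\bm A=(\bm e_1,\dots,\bm e_m),\qquad\psi_i(\bm y)=-\mathbf 1\{i=1\}\,y_{m+2}.
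\end{align}
They satisfy the assumptions of Section~\ref{sec:setting} whenever $\bm I\preceq\bm H\preceq\kappa\bm I$, because $\bm y^*=\bm H^{-1}\bm e_{m+1}$. Each call can be answered from one product by $\bm H$. The target equals that of the frozen instance with columns $\bm e_1,\dots,\bm e_{m+2}$ and pattern
\begin{align*}
\bm S_i':=\bm S_i\oplus\big(\mathbf 1\{i=1\}\,\bm J\big),\qquad\bm J:=\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{align*}
Small perturbations do not decrease rank, so the matrix $\bm Y_1$ of Step 3 may be taken invertible. Then $\sum_i\bm S_i'\otimes\bm Y_i=\bm Q\oplus(\bm J\otimes\bm Y_1)$ has rank $n(r+2)$. By Lemma~\ref{lem:blowup}, the new pattern has non-commutative rank $r'\ge r+2$. Steps 3--5, applied to this pattern, give
\begin{align*}
\mathcal E(B)\ge cB^{-18}\rho^{2B/r'}\ge cB^{-18}\rho^{2B/(r+2)}.
\end{align*}
This completes the proof. \hfill$\blacksquare$

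\subsection{Proof of Corollary~\ref{cor:counts}}
Write $\tau=1+r/2$, and let $B_\varepsilon$ be the least budget with $\mathcal E(B_\varepsilon)\le\varepsilon$. The upper bound in (\ref{eq:general}) gives $B_\varepsilon\le\tau T_\varepsilon+O(\ln T_\varepsilon)$. Since $\mathcal E$ is non-increasing and $\mathcal E(\lceil B_0\rceil)>0$, we have $B_\varepsilon\ge B_0$ for small $\varepsilon$. Taking logarithms in the lower bound then gives $B_\varepsilon\ge\tau T_\varepsilon-O(\ln B_\varepsilon)\ge\tau T_\varepsilon-O(\ln T_\varepsilon)$. The frozen case follows in the same way from (\ref{eq:frozen}). \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:graph}}
Call $(j,l)$ an arc if $\{j,l\}$ is an edge. Let $\mathcal M$ be a largest set of arcs with distinct first coordinates and distinct second coordinates, and put $\nu=|\mathcal M|$. By K\H{o}nig's theorem, there are sets $I,J$ with $|I|+|J|=\nu$ such that every arc $(j,l)$ has $j\in I$ or $l\in J$.

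The weights $\omega_j=\frac12(\mathbf 1\{j\in I\}+\mathbf 1\{j\in J\})$ form a fractional cover of total weight $\nu/2$. Conversely, summing the constraints over $\mathcal M$ shows that every fractional cover has weight at least $\nu/2$. It remains to prove that $r=\nu$.

The coordinate subspaces indexed by the complements of $I$ and $J$ are feasible in (\ref{eq:ncrank}), so $r\le\nu$. For the reverse inequality, note that $\mathcal M$ is a union of vertex-disjoint directed cycles and paths. A path with $a$ arcs can be replaced by $\lceil a/2\rceil$ disjoint two-cycles on alternate edges, without reducing the number of arcs. We may therefore assume that $\mathcal M$ is a permutation of a set of $\nu$ vertices.

Assign one indeterminate to each edge, and consider the principal minor on this set of the resulting linear combination of the pattern. Any permutation that contributes the same monomial as $\mathcal M$ is obtained from it by reversing cycles, and so has the same sign. The minor is thus a non-zero polynomial. Some linear combination has rank at least $\nu$, and Lemma~\ref{lem:blowup} with $n=1$ gives $r\ge\nu$. \hfill$\blacksquare$

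\subsection{Proof of Corollary~\ref{cor:bilevel}}
By (\ref{eq:ift}), the Jacobian has the pattern of the complete bipartite graph with parts of sizes $q$ and $p$. Its fractional vertex cover number is $\min\{p,q\}$, and the hypergradient is the case $q=1$. The Hessian of the value function is $\nabla^2_{\bm x\bm x}g-\nabla^2_{\bm x\bm y}g\,(\nabla^2_{\bm y\bm y}g)^{-1}\nabla^2_{\bm y\bm x}g$. Its pattern is the complete graph on $p$ vertices with all loops, whose fractional vertex cover number is $p/2$. The upper bounds follow from Proposition~\ref{prop:graph} and Corollary~\ref{cor:counts}.

For the lower bounds, we realise (\ref{eq:hard}) at $\bm x=\bm0$, taking the $(1,1)$ entry as the first output. For the Jacobian, let $m=p+q$ and
\begin{align*}
g(\bm x,\bm y)=\tfrac12\bm y^\top\bm H\bm y-y_{m+1}+\sum_{j=1}^px_jy_{q+j},\qquad f_i(\bm x,\bm y)=y_i-\mathbf 1\{i=1\}\,x_1y_{m+2}.
\end{align*}
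For the value function, let $m=p$ and
\begin{align*}
g(\bm x,\bm y)=\tfrac12\bm y^\top\bm H\bm y-y_{m+1}+\sum_{j=1}^px_jy_j-\tfrac12x_1^2y_{m+2}.
\end{align*}
In both cases, a call at any $\bm x$ can be answered from one product by $\bm H$, and neither the $f_i$ nor $\nabla_{\bm x}g$ depend on $\bm H$. Step 6 of the proof of Theorem~\ref{thm:main} therefore applies unchanged. \hfill$\blacksquare$

\end{document}
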